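# Nested Filtration with Resetting to Bound the Integral Tracking Error of MRAC by the Size of Jumps of Matched Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-order adaptive law is derived for state-feedback model reference adaptive control of plants with matched, linearly parameterized uncertainty. The parameters may jump or drift with locally bounded variation, and the regressor is locally Lipschitz. No dwell time or excitation is assumed.

For any positive value of a design threshold, the $L_1$ norm of the tracking error and the path length of the estimate are bounded linearly by the initial errors, the total variation of the parameters and the $L_1$ norm of a matched disturbance. The constants do not depend on the regressor, but grow faster than exponentially with its dimension. If the parameters stop changing, the disturbance vanishes and a later data window is exciting above the threshold, then the estimate becomes exact and the tracking error decays exponentially. Both results extend to an unknown jumping control matrix, provided all parameters stay in a known compact set on which that matrix is invertible.

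Examples with time-dependent regressors show that the path-length bound has the optimal order in the threshold. They also show that no law with such a bound guarantees a decay rate beyond integrability.

## I. Introduction

Conventional *model reference adaptive control* (MRAC) needs *persistent excitation* (PE) for exponential parameter convergence [1]. Composite and concurrent learning laws store past data and need only *finite excitation* (FE) [2], [3]. When the parameters jump, however, the stored data pull the estimate toward a value that is no longer true.

Glushchenko, Petrov and Lastochkin [4] erase the data whenever a piecewise-constant reference changes. They assume a bounded regressor that is FE after every such change. If the parameters jump before the change (Case 1), their tracking and parameter errors converge exponentially. If the jump comes during the excitation (Case 2) or after it (Case 3), only ultimate boundedness is obtained. Four other lines of work bear on these two cases.

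First, the jump can be detected [5], [6]. This restores exponential convergence, in [6] even for an unknown control matrix. It requires a dwell time and new excitation after every jump, and [6] also assumes that the state does not escape in the meantime. The hybrid estimator of [7] recovers piecewise-constant parameters in finite time under PE and a dwell time.

Second, old data can be forgotten directionally [8], [9]. In the recent result [9], the error converges to a ball after each jump.

Third, the classical theory of time-varying plants [1], [10] needs no excitation, but its estimates are quadratic. For parameters moving at mean speed $\mu$, the conventional law can leave an error $\sqrt\mu$ (Section VII). Asymptotic tracking is possible with robust feedback terms if the parameters are smooth [11], which excludes jumps.

Fourth, algorithms for chasing convex bodies [12]–[14] have been used to select models in discrete-time control [15], [16]. For time-varying linear plants, [16] gives a state bound that is exponential in the parameter variation. It solves optimization problems whose size grows with time.

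None of these results makes the whole transient caused by a jump proportional to the size of that jump when no excitation follows. This paper provides such a law. Its contributions, all for matched uncertainty and a measured state, are as follows.

1. With a positive threshold, the integral of the tracking error norm and the path length of the estimate are at most linear in the initial errors, the parameter variation and the integrated disturbance. The bound is global and needs no excitation, dwell time or piecewise-constant reference (Theorem 1).
2. Without disturbance, the same law converges exponentially once a sufficiently exciting data window follows the last jump. No detector is needed (Theorem 2).
3. Both properties hold for an unknown control matrix that may jump and change sign, given a known compact parameter set on which it is invertible (Theorem 3).
4. For time-dependent regressors, integrability cannot be improved to a rate, and the path-length bound has the optimal order in the threshold (Theorem 4).

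The law combines several known ideas. (i) The uncertainty is filtered with resetting as in [4], using regressor-dependent damping in the spirit of [17]. (ii) A cascade of filters removes one parameter direction at a time. The reduction of dimension by moving one hyperplane rigidly onto the next is due to Antoniadis et al. [13]. Here it is realized by finitely many integrators driven by perturbed continuous-time data. (iii) Exciting windows restart the cascade from a least-squares value, as in finite-time identification [18], [19]. (iv) Singular estimates of the control matrix are avoided by a correction in the spirit of [20].

Sections II and III give the notation and the problem. Section IV derives the law and Section V states its properties. Sections VI and VII contain a comparison and an example. The proofs are in the Appendix.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $(\cdot)^\dagger$ the pseudo-inverse. For a right-continuous function $f$, $\operatorname{Var}(f;s,t)$ is its total variation on $[s,t]$. It counts a jump at $t$ but not a jump at $s$. Products with empty matrices are zero.

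**Definition 1.** A regressor $\Phi$ is FE over $[a,a+T]$ if
$$\int_a^{a+T}\Phi\Phi^{\rm T}\,\mathrm d\tau\succ0. \tag{1}$$

**Definition 2.** An error $\xi$ is *globally exponentially stable* (GES) from time $s$ if $\|\xi(t)\|\le\rho\exp(-\kappa(t-s))\|\xi(s)\|$ for $t\ge s$, with $\rho,\kappa>0$ independent of the initial conditions.

## III. Problem Statement

### A. System Dynamics

For $t\ge t_0$, consider the plant
$$\dot x=Ax+B(u+\Delta),\qquad \Delta=\Theta^{\rm T}(t)\Phi(x,t)+d(t). \tag{2}$$
The state $x\in\mathbb R^n$ is measured and $u\in\mathbb R^m$. The matrices $A$, $B$ and the regressor $\Phi\in\mathbb R^p$ are known, and $B$ has full column rank. The parameters $\Theta\in\mathbb R^{p\times m}$ and the disturbance $d$ are unknown.

**Assumption 1.** $\Theta$ is right-continuous and has finite variation on bounded intervals. The disturbance $d$ is locally integrable.

**Assumption 2.** $\Phi$ is measurable in $t$. On every bounded set of $(x,t)$ it is bounded, and Lipschitz in $x$ uniformly in $t$.

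### B. Reference Model and Control Law

For a measurable, locally bounded reference $r$, the model and the control are
$$\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r, \tag{3}$$
$$u=K_xx+K_rr-\hat\Theta^{\rm T}\Phi. \tag{4}$$

**Assumption 3.** $A+BK_x=A_{ref}$, $BK_r=B_{ref}$, and $\|\exp(A_{ref}t)\|_2\le\rho\exp(-\kappa t)$ for all $t\ge0$ and some $\rho,\kappa>0$.

### C. Tracking Error Dynamics

With $e=x-x_{ref}$ and $\tilde\Theta=\Theta-\hat\Theta$,
$$\dot e=A_{ref}e+B(\Delta-\hat\Theta^{\rm T}\Phi)=A_{ref}e+B(\tilde\Theta^{\rm T}\Phi+d). \tag{5}$$
The augmented error $\xi$ stacks $e$ and $\operatorname{vec}\tilde\Theta$. For an adaptation gain $\gamma>0$, the perturbation over $[s,t]$ is measured by
$$D(s,t)=\operatorname{Var}(\Theta;s,t)+\gamma\int_s^t\|d\|\,\mathrm d\tau. \tag{6}$$
This quantity is additive over adjacent intervals. In the setting of [4] it is the sum of the norms of the jumps.

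**Goal.** Find a finite-order law for which $\int_{t_0}^t\|e\|\,\mathrm d\tau$ and $\operatorname{Var}(\hat\Theta;t_0,t)$ are bounded by a constant times $\|\xi(t_0)\|+D(t_0,t)$. The error $\xi$ should also be GES once the perturbation has ended and enough excitation has followed.

**Remark 1.** The bound on $\operatorname{Var}\hat\Theta$ rules out laws that obtain a small error by chattering.

## IV. Main Result

Subsection A turns (5) into a regression whose perturbation is bounded by $D$. Subsection B builds an estimator for it that needs no excitation. Subsection C adds exact identification and states the law. Subsection D treats an unknown control matrix.

### A. Filtration of the Uncertainty

For $l_0>0$, define
$$l=l_0+\gamma\|\Phi\|,\qquad \dot\Phi_f=-l\Phi_f+\gamma\Phi,\qquad \dot\Delta_f=-l\Delta_f+\gamma\Delta. \tag{7}$$
By (5), $\Delta_f$ is available without differentiation:
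$$\Delta_f=\gamma B^\dagger e+\zeta,\qquad \dot\zeta=-l\Delta_f+\gamma(\hat\Theta^{\rm T}\Phi-B^\dagger A_{ref}e).$$

**Lemma 1.** Let $\Phi_f(s)=0$ and $\Delta_f(s)=0$, and put $\omega=\Delta_f-\Theta^{\rm T}\Phi_f$. Then for $t\ge s$
$$\|\Phi_f(t)\|\le1,\qquad \|\omega(t)\|+\int_s^tl\|\omega\|\,\mathrm d\tau\le D(s,t). \tag{8}$$

### B. Nested Filtration with Resetting

A filter $\mathcal F_q$ is defined by recursion on $q$. Its inputs are a column $\phi(t)\in\mathbb R^q$ and a row $y(t)\in\mathbb R^{1\times m}$. Its output $\vartheta(t)\in\mathbb R^{q\times m}$ starts at time $s$ from a given value $\vartheta_s$. The filter $\mathcal F_0$ is empty.

For $q\ge1$, the top level of $\mathcal F_q$ stores an orthogonal matrix $[v\ \ R]$ with first column $v$, matrices $X,Y\in\mathbb R^{q\times m}$, and $M\in\mathbb R^{q\times q}$. Initially $[v\ \ R]=I$, $X=\vartheta_s$, $Y=0$ and $M=0$. This level drives a copy of $\mathcal F_{q-1}$ with zero initial value, inputs $\phi',y'$ and output $\vartheta'$:
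$$\phi'=R^{\rm T}\phi,\qquad y'=y-\phi^{\rm T}X,\qquad \vartheta=X+R\vartheta'. \tag{9}$$
Between resets, $v$, $R$ and $X$ are constant and
$$\dot M=\frac{\phi\phi^{\rm T}}{\|\phi\|},\qquad \dot Y=\frac{\phi\,y}{\|\phi\|}, \tag{10}$$
with zero right-hand sides when $\phi=0$.

The level is *reset* when $\lambda_{\max}(M)$ reaches 1. A fixed rule, depending only on $M$ and $v$, selects a unit vector $v_+$ with $Mv_+=v_+$ and $v^{\rm T}v_+\ge0$. Then $v$ is replaced by $v_+$, and
$$
\begin{gathered}
g=\frac{v+v_+}{1+v^{\rm T}v_+},\qquad R_+=R-gv_+^{\rm T}R,\\
X_+=X-gv_+^{\rm T}(X-Y),\qquad M_+=0,\qquad Y_+=0.
\end{gathered}\tag{11}
$$
The inner filter keeps its state. Simultaneous resets are executed from the inside out.

For $m=1$ the construction has a simple meaning. The top level keeps the estimate on a hyperplane fitted to recent data, and the inner filter chooses the point on it. A reset reflects the old hyperplane onto the new one and carries the inner filter with it.

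**Lemma 2.** Let $y=\phi^{\rm T}\theta+w$, where $\phi,w$ are integrable on $[s,t]$ and $\theta$ is right-continuous with finite variation. Put
$$V=\|\theta(s)-\vartheta_s\|+\operatorname{Var}(\theta;s,t),\qquad W=\int_s^t\|w\|\,\mathrm d\tau,$$
$$E=\int_s^t\|y-\phi^{\rm T}\vartheta\|\,\mathrm d\tau,\qquad L=\operatorname{Var}(\vartheta;s,t).$$
Then
$$E\le(2V+W)\prod_{j=1}^q(5+\sqrt j),\qquad E+L\le(1+\sqrt2)^qE. \tag{12}$$

### C. Data Windows and the Adaptive Law

Fix $\sigma>0$, a threshold $\alpha\ge0$ and an integer $N\ge1$. Choose an unbounded set of *test instants*, finite in every bounded interval. Some of them, $t_0<t_1<\dots$, are *opening instants*. Both sets may be generated online.

Window $k$ runs its own copy $\Phi_k,\Delta_k$ of (7), started from zero at $t_k$. With the exponential weight of [4], it forms
$$[\,G_k\ \ H_k\,](t)=\int_{t_k}^t\sigma\exp(-\sigma(\tau-t_k))\,\Phi_k\,[\,\Phi_k^{\rm T}\ \ \Delta_k^{\rm T}\,]\,\mathrm d\tau. \tag{13}$$

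**Proposition 1.** If $\Phi$ is FE over a subinterval of $[t_k,t]$, then $G_k(t)\succ0$. Whenever $G_k(t)\succ0$,
$$\|G_k^{-1}(t)H_k(t)-\Theta(t)\|\le\frac{D(t_k,t)}{\sqrt{\lambda_{\min}(G_k(t))}}. \tag{14}$$

The adaptive law is
$$\hat\Theta=\text{output of }\mathcal F_p\text{ with inputs }\ \phi=l\Phi_f,\quad y=l\Delta_f^{\rm T}. \tag{15}$$
A *restart from* $\bar\Theta$ sets $\Phi_f$ and $\Delta_f$ to zero and initializes $\mathcal F_p$ with the value $\bar\Theta$. The law begins with a restart from $\hat\Theta(t_0)$. At each test instant, after any resets due at that instant, two steps are made.

1. If some open window has $\lambda_{\min}(G_k)>\alpha$, the youngest such window is *accepted*. The law restarts from $G_k^{-1}H_k$, and this window and all older ones are closed.
2. At an opening instant, a new window is opened. If more than $N$ are then open, the oldest is closed.

For an accepted window, $\hat t_k$ denotes the time of acceptance and $\alpha_k=\lambda_{\min}(G_k(\hat t_k))$. The law has $O(p^3+p^2m+Np(p+m))$ scalar states. Two schedules are of particular interest.

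- *Schedule R*, for a piecewise-constant reference. Here $N=1$, windows open at $t_0$ and at the changes of $r$, and tests are made at these instants and on a uniform grid.
- *Schedule P*, for any reference. Here $N\ge2$, and openings and tests occur at $t_0+kh$ for some $h>0$.

### D. Unknown Control Matrix

Now replace (2) and (4) by
$$
\begin{gathered}
\dot x=Ax+B(\Lambda(t)u+\Theta^{\rm T}(t)\Phi+d),\\
u=\hat\Lambda^{-1}(K_xx+K_rr-\hat\Theta^{\rm T}\Phi).
\end{gathered}\tag{16}
$$
Equation (5) remains valid if $\Theta$ is understood as $[\Lambda\ \ \Theta^{\rm T}]^{\rm T}$ and $\Phi$ as $[u^{\rm T}\ \ \Phi^{\rm T}]^{\rm T}$, of dimension $\bar p=p+m$. This convention is used whenever (16) is discussed.

**Assumption 4.** The extended parameter satisfies Assumption 1 and stays in a known compact set $\mathcal S$, on which the block $\Lambda$ is invertible.

The set $\mathcal S$ need not be convex or connected. Let $\mathcal S_\delta$ be its closed $\delta$-neighborhood. Choose $\delta>0$ so that all singular values of $\Lambda$ are at least $3\delta$ on $\mathcal S$. Then $\|\Lambda^{-1}\|_2\le1/\delta$ on $\mathcal S_{2\delta}$.

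The reset instants and the vectors $v_+$ depend on $\phi$ only, and (9)–(11) act linearly on each column of $y$ and $\vartheta_s$. So the output of $\mathcal F_{\bar p}$ with initial value $\beta$ equals $\vartheta^0+\Psi\beta$. Here $\vartheta^0$ is the output for zero initial value, and $\Psi$ is the output for $y=0$ and initial value $I_{\bar p}$.

The modified law computes both signals and uses
$$\hat\Theta=\vartheta^0+\Psi\beta,\qquad\beta\in\mathcal S, \tag{17}$$
with $\hat\Theta(t_0)\in\mathcal S$. Ties below are resolved by any fixed rule.

1. At a restart, $\beta$ is set to a point of $\mathcal S$ nearest to the restart value.
2. If a reset would take $\hat\Theta$ out of $\mathcal S_{2\delta}$, then $\beta$ is at once *switched* to a point of $\mathcal S$ with $\vartheta^0+\Psi\beta\in\mathcal S_\delta$.
3. If no such point exists, a *forced restart* is made from a point of $\mathcal S$.

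Thus $\hat\Theta\in\mathcal S_{2\delta}$ at all times, and the control is well defined.

## V. Stability Analysis

Put
$$K_p=3(1+\sqrt2)^p\prod_{j=1}^p(5+\sqrt j),\qquad D_w(s,t)=D(s,t)+\sum_k\frac{D(t_k,\hat t_k)}{\sqrt{\alpha_k}}, \tag{18}$$
where the sum is over accepted windows with $s\le t_k$ and $\hat t_k\le t$. Every instant lies in at most $N$ of the intervals $(t_k,\hat t_k]$. Therefore
$$\alpha>0\quad\Longrightarrow\quad D_w\le(1+N/\sqrt\alpha)\,D. \tag{19}$$
Since $G_k\preceq I$, the choice $\alpha=1$ disables the windows and gives $D_w=D$. Below, $c$ denotes a constant that depends only on $A_{ref}$, $B$ and $l_0$.

**Theorem 1 (no excitation).** Let Assumptions 1–3 hold. For every schedule and every $\alpha\ge0$, the closed loop (2)–(4), (15) has a unique solution on $[t_0,\infty)$, with finitely many resets on bounded intervals. With $b(t)=\|\tilde\Theta(t_0)\|+D_w(t_0,t)$,
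$$
\begin{gathered}
\|e(t)\|+\int_{t_0}^t\|e\|\,\mathrm d\tau\le c\Big(\|e(t_0)\|+\frac{K_p}{\gamma}\,b(t)\Big),\\
\operatorname{Var}(\hat\Theta;t_0,t)\le4K_p\,b(t).
\end{gathered}\tag{20}
$$
If $b$ is bounded, then $\hat\Theta$ converges and $e\to0$. In particular, this holds for every $\alpha\ge0$ if $d=0$ and $\Theta$ is piecewise constant with finitely many jumps.

For $\alpha>0$, (19) and (20) give the linear bound required by the Goal. If $\limsup_{t\to\infty}D(t_0,t)/t\le\mu$, they also give
$$\limsup_{t\to\infty}\frac1t\int_{t_0}^t\|e\|\,\mathrm d\tau\le cK_p\Big(1+\frac N{\sqrt\alpha}\Big)\frac\mu\gamma. \tag{21}$$

**Theorem 2 (finite excitation).** Let Assumptions 1–3 hold.

1) For every accepted window $k$ and all $t\ge\hat t_k$,
$$
\begin{gathered}
\|\tilde\Theta(t)\|\le2K_pD_w(t_k,t),\\
\|e(t)\|\le\rho\exp(-\kappa(t-\hat t_k))\|e(\hat t_k)\|+\frac{cK_p}{\gamma}D_w(t_k,t).
\end{gathered}\tag{22}
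$$

2) Let $\Theta$ be constant and $d=0$ on $[t^*,\infty)$, and let $\Phi$ be FE over $[a,a+T]$. Suppose that one of the following holds:

- Schedule R is used, $r$ changes at $a\ge t^*$, and $r$ is constant on $(a,a+T)$.
- Schedule P is used, $a\ge t^*+h$, and $T\le(N-1)h$.

Let $t_k$ be the last opening instant not later than $a$. Suppose that the integral (13) satisfies $\lambda_{\min}(G_k(a+T))>\alpha$, which is automatic for $\alpha=0$. Then, from the first test instant not earlier than $a+T$, we have $\hat\Theta=\Theta$ and $\dot e=A_{ref}e$. In particular, $\xi$ is GES from that instant.

**Theorem 3 (unknown control matrix).** Let Assumptions 1–4 hold, and put $K=K_{\bar p}$ and $\nu=\operatorname{diam}\mathcal S/\delta$. Then Theorems 1 and 2 hold for (16), (17), with the extended parameter and regressor, and with $K_p$ replaced by
$$K(4+\nu)(1+\sqrt{\bar p}\,K\nu)(2+K\nu).$$

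The next theorem limits what any law can achieve. Consider the scalar system $\dot e=-e+\tilde\Theta^{\rm T}\Phi(t)+d$ with $e(0)=0$. Let $\hat\Theta$, with $\hat\Theta(0)=0$, be formed from $e$ and $\Phi$ by any deterministic causal law that gives a unique closed-loop solution. The property in question is
$$\operatorname{Var}(\hat\Theta;0,t)\le C\big(\|\tilde\Theta(0)\|+D(0,t)\big)\quad\text{for all }t\ge0. \tag{23}$$

**Theorem 4 (lower bounds).**

1) Let $p=1$, and let (23) hold for all bounded regressors and all $\Theta,d$ as in Assumption 1. Let $f>0$ be any nonincreasing integrable function on $[1,\infty)$. Then there are a bounded regressor, FE over $[0,1]$, and $c_f>0$ such that a unit jump of $\Theta$ at $t=1$, with $d=0$, gives $e(t)\ge c_ff(t)$ for all $t\ge2$.

2) Let $p=2$ and $d=0$, and let (23) hold for all bounded regressors and all piecewise-constant $\Theta$ with at most one jump. Suppose that $\hat\Theta\to\Theta$ whenever $\Theta$ is constant and $\lambda_{\min}(G_0(2))>\alpha$. There is $c_0>0$, depending only on $\gamma,l_0,\sigma$, such that $C\ge\sqrt{c_0/(2\alpha)}$ if $0<\alpha\le c_0/2$. For $\alpha=0$, no finite $C$ is possible.

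**Remark 2.** By part 2, a law cannot both identify the parameters under arbitrarily weak FE and have a uniform linear bound. The law (15) gives the first property for $\alpha=0$ and the second for $\alpha>0$. The order $\alpha^{-1/2}$ in its path-length bound is optimal.

## VI. Comparison with Earlier Adaptive Laws

### A. Resetting Driven by the Reference

Take the assumptions of [4], Schedule R and $\alpha=0$. Part 2 of Theorem 2 gives exponential convergence in Case 1, and (22) gives exponential ultimate boundedness in Cases 2 and 3. In the latter two cases, Theorem 1 adds that $e$ is integrable and tends to zero, and that $\hat\Theta$ has finite path length.

Theorem 1 does not need the bounded regressor, the piecewise-constant reference or the excitation assumed in [4]. For instance, it applies globally to the wing-rock model used there, whose regressor contains $x_1^3$. The estimate (15) is piecewise constant, whereas that of [4] is continuous.

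### B. Resetting Driven by a Detector

The plants of [6] have the form (16) when $B_{ref}$ has full column rank. Theorem 3 proves global existence and the bound (20) for them without a dwell time or excitation. In return it needs the set $\mathcal S$, which [6] does not.

The detector of [5] may also be used to generate the opening instants. Since (19) and (20) hold for every schedule, false and missed detections cannot invalidate them.

### C. Convex Function Chasing

With unlimited memory, the constant can be reduced. Sellke [14, Theorem 1.1] considers nonnegative convex functions $f_j$ on a normed space of dimension $\bar n$. His algorithm picks $x_j$ after seeing $f_j$. It keeps $\sum_j(f_j(x_j)+\|x_j-x_{j-1}\|)$ within a factor $\bar n+1$ of the value for any sequence with the same $x_0$.

In the setting of Lemma 2, cut time into pieces on which $\int\|\phi\|=1$, the last one possibly shorter. Put $f_j(\vartheta)=\int_{\text{piece }j}\|y-\phi^{\rm T}\vartheta\|$, which is 1-Lipschitz, and use $x_{j-1}$ on piece $j$. The values of $\theta$ at the ends of the pieces have cost at most $2V+W$. So $E$ and $L$ are each at most $(pm+1)(2V+W)$.

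The proofs of Theorems 1 and 2 then apply with $6(pm+1)$ in place of $K_p$. That algorithm uses all past $f_j$, whereas (15) has a fixed order.

## VII. Analytical Example

The following example shows that (20) and (21) fail for the conventional law. Take $\dot e=-e+\tilde\Theta^{\rm T}\Phi$ with
$$\Phi=[\cos\varpi t\ \ \sin\varpi t]^{\rm T},\qquad \dot{\hat\Theta}=\Gamma\Phi e,\qquad \Gamma,\varpi>0.$$
Put $\Phi_\perp=\dot\Phi/\varpi$ and let $\dot\Theta=\mu\Phi_\perp$. The variables $z_1=\Phi^{\rm T}\tilde\Theta$ and $z_2=\Phi_\perp^{\rm T}\tilde\Theta$ obey
$$\dot e=-e+z_1,\qquad\dot z_1=-\Gamma e+\varpi z_2,\qquad\dot z_2=-\varpi z_1+\mu. \tag{24}$$
The characteristic polynomial $\lambda^3+\lambda^2+(\Gamma+\varpi^2)\lambda+\varpi^2$ is Hurwitz.

*One jump.* Let $\mu=0$, $e(0)=z_1(0)=0$ and $z_2(0)=1$, which is the state just after a unit jump. Integrating the first and third equations gives $\int_0^\infty e\,\mathrm d\tau=1/\varpi$ for every $\Gamma$. This is unbounded as $\varpi\to0$. For (15) with the same initial errors, the integral of $|e|$ is at most $cK_2/\gamma$ for all $\varpi$.

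*Slow drift.* Let $\varpi=\sqrt\mu$ and $\Theta=\sqrt\mu\,\Phi$. Then (24) gives $e\to\sqrt\mu$ for every $\Gamma$. For (15) with $\alpha>0$, the mean error is $O(\mu)$ by (21).

## VIII. Conclusion and Future Work

For matched uncertainty and a positive threshold, nested filtration with resetting makes the integral tracking error at most linear in the parameter variation, whatever the excitation. The same law converges exponentially when a sufficiently exciting window follows the last perturbation.

Three limitations remain. The constant is large ($K_5\approx3\cdot10^6$), so (20) is not a practical tuning rule, and no simulations were made. Under a persistent disturbance, (21) bounds the mean error, while (22) bounds the peak only if windows keep being accepted. Finally, noise in the state measurement is not treated.

## Appendix

### A. Proof of Lemma 1

Put $\mathcal E(t,\tau)=\exp(-\int_\tau^tl)$. Since $\gamma\|\Phi\|\le l$,
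$$\|\Phi_f(t)\|\le\int_s^t\mathcal E(t,\tau)l(\tau)\,\mathrm d\tau\le1.$$
As $\Phi_f$ is absolutely continuous, the product rule gives $\mathrm d\omega=-l\omega\,\mathrm dt+\mathrm d\pi$, where $\mathrm d\pi=\gamma d(t)\,\mathrm dt-(\mathrm d\Theta)^{\rm T}\Phi_f$. The total variation of the measure $\pi$ on $(s,t]$ is at most $D(s,t)$. We have $\omega(t)=\int_{(s,t]}\mathcal E(t,\tau)\,\mathrm d\pi(\tau)$. The claim follows from Fubini's theorem and the identity
$$\mathcal E(t,\tau)+\int_\tau^tl(\tau')\mathcal E(\tau',\tau)\,\mathrm d\tau'=1.\qquad\blacksquare$$

### B. Proof of Lemma 2

We use induction on $q$. For $q=0$ we have $E=W$ and $L=0$. Let $q\ge1$.

*Step 1: geometry of a reset.* The vector $g$ satisfies $v^{\rm T}g=v_+^{\rm T}g=1$ and $\|g\|^2=2/(1+v^{\rm T}v_+)\le2$. Hence $\|R^{\rm T}g\|^2=\|g\|^2-1\le1$.

The matrix $S=I-g(v+v_+)^{\rm T}$ is a Householder reflection, with $Sv=-v_+$ and $SR=R_+$. So $[v_+\ \ R_+]$ is orthogonal.

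Define $z=v^{\rm T}(\theta-X)$ and $\theta'=R^{\rm T}(\theta-X)$. By (9),
$$y'=\phi'^{\rm T}\theta'+w',\qquad w'=w+(\phi^{\rm T}v)z,\qquad y-\phi^{\rm T}\vartheta=y'-\phi'^{\rm T}\vartheta'. \tag{25}$$
Thus the inner filter sees a regression of the same form and has the same $E$. Denote its other quantities by $V',W',L'$.

At a reset, let $z$ and $z_+$ be the values before and after (11), both computed with the current $\theta$. Put $o=v_+^{\rm T}(X-Y)$. Then $\theta-X_+=\theta-X+go$, so
$$z_+=v_+^{\rm T}(\theta-Y),\qquad (v+v_+)^{\rm T}(\theta-X_+)=z+o+z_+.$$
It follows that $S(\theta-X_+)=\theta-X-g(z+z_+)$. Multiplying by $R^{\rm T}$ and using $R^{\rm T}S=R_+^{\rm T}$ gives
$$\|\theta'_+-\theta'\|\le\|z\|+\|z_+\|. \tag{26}$$

*Step 2: one block.* The resets of the top level cut $[s,t]$ into blocks $[\tau_{i-1},\tau_i]$, the last one possibly incomplete. On each block, $\|M\|_2\le1$ and $\int\|\phi\|=\operatorname{tr}M\le q$. A complete block has $\operatorname{tr}M\ge1$, so there are finitely many blocks. By the Cauchy–Schwarz inequality,
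$$\int_{\tau_{i-1}}^{\tau_i}|\phi^{\rm T}v|\,\mathrm d\tau\le(v^{\rm T}Mv)^{1/2}(\operatorname{tr}M)^{1/2}\le\sqrt q. \tag{27}$$

Let $\chi$ be right-continuous with finite variation on a complete block. Integration by parts gives, just before the reset,
$$M\chi(\tau_i)-Y=\int_{(\tau_{i-1},\tau_i]}M\,\mathrm d\chi-\int_{\tau_{i-1}}^{\tau_i}\frac{\phi}{\|\phi\|}(y-\phi^{\rm T}\chi)\,\mathrm d\tau.$$
Since $v_+^{\rm T}M=v_+^{\rm T}$ at that instant,
$$\|v_+^{\rm T}(\chi(\tau_i)-Y)\|\le\operatorname{Var}(\chi;\tau_{i-1},\tau_i)+\int_{\tau_{i-1}}^{\tau_i}\|y-\phi^{\rm T}\chi\|\,\mathrm d\tau. \tag{28}$$

*Step 3: prediction error.* Let $V_i$ and $W_i$ be the variation of $\theta$ and the integral of $\|w\|$ on block $i$. Put $V_0=\|\theta(s)-\vartheta_s\|$ and $W_0=0$.

With $\chi=\theta$, (28) gives $\|z_+\|\le V_i+W_i$ at the end of block $i$. Hence the supremum $Z_i$ of $\|z\|$ over block $i$, up to its reset, is at most $V_{i-1}+W_{i-1}+V_i$. Therefore
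$$\sum Z_i\le2V+W,\qquad\sum\|z_+\|\le V+W.$$
From (25)–(27),
$$V'\le V+(2V+W)+(V+W),\qquad W'\le W+\sqrt q\,(2V+W).$$
So $2V'+W'\le(5+\sqrt q)(2V+W)$. The first inequality in (12) follows by induction.

*Step 4: path length.* A reset of the top level changes $\vartheta$ by $-gv_+^{\rm T}(\vartheta-Y)$. Apply (28) with $\chi=X+R\vartheta'$ and sum over the blocks. These changes total at most $\sqrt2(L'+E)$. All other changes of $\vartheta$ total $L'$. Hence $E+L\le(1+\sqrt2)(E+L')$, and the second inequality follows by induction. $\blacksquare$

### C. Proof of Proposition 1

If $v^{\rm T}G_k(t)v=0$, then $v^{\rm T}\Phi_k\equiv0$ on $[t_k,t]$. By (7), $v^{\rm T}\Phi=0$ almost everywhere on that interval, and FE forces $v=0$.

For the second claim, put $\psi(\tau)=\Delta_k(\tau)-\Theta^{\rm T}(t)\Phi_k(\tau)$. Lemma 1 gives
$$\|\psi(\tau)\|\le D(t_k,\tau)+\operatorname{Var}(\Theta;\tau,t)\le D(t_k,t).$$
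Let $U=G_k^{-1}H_k-\Theta(t)$. Then $G_kU$ is the integral of $\Phi_k\psi^{\rm T}$ with the weight of (13), whose total mass is at most 1. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(U^{\rm T}G_kU)\le D(t_k,t)\,\big(\operatorname{tr}(U^{\rm T}G_kU)\big)^{1/2}.$$
Since $\operatorname{tr}(U^{\rm T}G_kU)\ge\lambda_{\min}(G_k)\|U\|^2$, (14) follows. $\blacksquare$

### D. A Closed-Loop Estimate

Let $s$ be a restart instant, and let the solution exist on $[s,t]$ with finitely many resets and restarts. The restarts cut $[s,t]$ into *epochs* $[s_i,s_{i+1}]$, the last one ending at $t$. Values at the left end of an epoch are taken after its restart. Values at the right end are taken before the next restart.

Put $\epsilon=\Delta_f-\hat\Theta^{\rm T}\Phi_f=\omega+\tilde\Theta^{\rm T}\Phi_f$ and
$$D_i=D(s_i,s_{i+1}),\qquad b_i=\|\tilde\Theta(s_i)\|+D_i,\qquad E_i=\int_{s_i}^{s_{i+1}}l\|\epsilon\|\,\mathrm d\tau.$$
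Let $L_i$ be the variation of $\hat\Theta$ within epoch $i$. Let $\bar b=\sum b_i$ and $e_1(\tau)=e(\tau)-\exp(A_{ref}(\tau-s))e(s)$.

**Lemma 3.** If $E_i+L_i\le K'b_i$ for all $i$ and some $K'\ge1$, then
$$
\begin{gathered}
\|\tilde\Theta(t)\|\le2K'\bar b,\qquad\operatorname{Var}(\hat\Theta;s,t)\le4K'\bar b,\\
\|e_1(t)\|+\int_s^t\|e_1\|\,\mathrm d\tau\le cK'\bar b/\gamma.
\end{gathered}\tag{29}
$$

*Proof.* Within epoch $i$, we have $\|\tilde\Theta\|\le b_i+L_i$, and Lemma 1 gives $\|\epsilon\|\le2b_i+L_i$. The next restart moves $\hat\Theta$ by at most $b_i+L_i+b_{i+1}$. These facts give the first two bounds.

The jumps of $\epsilon$ total at most $L_i$ within the epoch, and at most $2b_i+L_i$ at the next restart. So all its jumps total at most $4K'\bar b$. Between jumps,
$$\dot\epsilon=-l\epsilon+\gamma(\tilde\Theta^{\rm T}\Phi+d). \tag{30}$$
By (5) and (30), the signal $\bar e=\gamma e_1-B\epsilon$ starts from zero and satisfies
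$$\dot{\bar e}=A_{ref}\bar e+(A_{ref}B+lB)\epsilon \tag{31}$$
between jumps. Its jumps are those of $-B\epsilon$.

Since $l\ge l_0$, the input of (31), including the jumps, has total mass at most $c_1K'\bar b$, where $c_1=\|A_{ref}B\|/l_0+5\|B\|$. Variation of constants gives
$$\|\bar e(t)\|\le\rho c_1K'\bar b,\qquad\int_s^t\|\bar e\|\,\mathrm d\tau\le\rho c_1K'\bar b/\kappa.$$
Finally, $\|\epsilon\|\le3K'\bar b$ and $\int\|\epsilon\|\le K'\bar b/l_0$. The last bound follows from $\gamma e_1=\bar e+B\epsilon$. $\blacksquare$

### E. Proof of Theorem 1

*Bounds.* In epoch $i$, the data in (15) satisfy $y=\phi^{\rm T}\Theta+l\omega^{\rm T}$. So $V\le b_i$, and Lemma 1 gives $W\le D_i$. Also $y-\phi^{\rm T}\hat\Theta=l\epsilon^{\rm T}$. Lemma 2 therefore yields
$$E_i+L_i\le K_pb_i. \tag{32}$$
By (14), the restart at $\hat t_k$ leaves an error of at most $D(t_k,\hat t_k)/\sqrt{\alpha_k}$. For $s=t_0$ this gives $\bar b\le b(t)$. Lemma 3 now proves (20) for as long as the solution exists.

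*Existence.* Between resets and tests, $\hat\Theta$ is constant. So $x$ solves a Carathéodory equation that is locally Lipschitz in $x$. The filters are linear systems or integrators driven by this solution. Concatenation gives a unique maximal solution on some interval $[t_0,t_\infty)$.

Suppose that $t_\infty<\infty$. Only finitely many tests precede $t_\infty$, so $b$ is bounded on $[t_0,t_\infty)$. By (20), so are $x$ and $\hat\Theta$, and hence $u$, $\Phi$ and $l$.

The regressor at every level has norm at most $l$. Therefore $\int l\ge1$ between the initialization or reset of a level and its next reset. So there are finitely many resets, and the bounded solution extends beyond $t_\infty$. This is a contradiction.

*Convergence.* Let $b$ be bounded. Then $\hat\Theta$ has finite variation and converges. The input of (31) has finite total mass, so $\bar e\to0$. By (30),
$$\tfrac{\mathrm d}{\mathrm dt}\|\epsilon\|^2\le2\|\tilde\Theta\|\,l\|\epsilon\|+2\gamma\|\epsilon\|\|d\|.$$
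The right-hand side is integrable, and the jumps of $\|\epsilon\|^2$ are summable. So the nonnegative function $\|\epsilon\|^2$ has finite positive variation and converges. Its limit is zero because $\epsilon$ is integrable. Hence $e\to0$.

If $d=0$ and there are finitely many jumps, each jump lies in at most $N$ windows. The sum in (18) then has finitely many nonzero terms, so $b$ is bounded. $\blacksquare$

### F. Proof of Theorem 2

1) Every window accepted after $\hat t_k$ is younger than window $k$. So for $s=\hat t_k$, (14) gives $\bar b\le D_w(t_k,t)$. Now (22) follows from (29) and (32).

2) Let $t'$ be the first test instant with $t'\ge a+T$. Under Schedule R, $t_k=a$ and no window opens in $(a,t')$. Under Schedule P, $t_k>a-h$ and $t'\le t_k+Nh$. In both cases $t_k\ge t^*$, and step 2 of the window rule cannot close window $k$ before the test at $t'$.

Since $G_k$ is nondecreasing, window $k$ or a younger one is accepted by time $t'$. For that window $D_w\equiv0$ in (22). Hence $\tilde\Theta=0$ from then on, and (5) becomes $\dot e=A_{ref}e$. For $\alpha=0$, the condition on $G_k$ follows from Proposition 1. $\blacksquare$

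### G. Proof of Theorem 3

*One epoch.* Put $\beta^*=\Theta(s_i)\in\mathcal S$ and $\vartheta^*=\vartheta^0+\Psi\beta^*$. As in (32), the quantity $E+L$ of Lemma 2 is at most $KD_i$ for $\vartheta^*$. For $\Psi$ it is at most $K\sqrt{\bar p}$, by Lemma 2 with $\theta=0$ and $w=0$.

We have $\hat\Theta=\vartheta^*+\Psi(\beta-\beta^*)$ with $\|\beta-\beta^*\|\le\nu\delta$. Let $L_i^\circ$ be the total movement proposed by the resets, each evaluated with the $\beta$ in force before it. Then
$$E_i+L_i^\circ\le Q_i:=K(D_i+\sqrt{\bar p}\,\nu\delta).$$

After a restart or a switch, $\hat\Theta\in\mathcal S_\delta$. The next switch therefore needs a proposed movement greater than $\delta$, so there are at most $Q_i/\delta$ switches. At each of them, $\hat\Theta$ jumps from $\mathcal S_{2\delta}$ into $\mathcal S_\delta$, a distance of at most $(\nu+3)\delta$. Thus $E_i+L_i\le(4+\nu)Q_i$.

If the epoch contains no switch, (32) holds with the constant $K$. Otherwise, the filter output started from the restart value has moved by more than $\delta$, and Lemma 2 gives $\delta<Kb_i$. In both cases
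$$E_i+L_i\le K(4+\nu)(1+\sqrt{\bar p}\,K\nu)\,b_i. \tag{33}$$

*Restart errors.* If epoch $i$ ends with a forced restart, then $\vartheta^*\notin\mathcal S_\delta$ at that instant. Since $\vartheta^*(s_i)\in\mathcal S$, this gives $KD_i>\delta$. So the next initial error is at most $\nu\delta\le K\nu D_i$.

For an accepted window, passing to the nearest point of $\mathcal S$ at most doubles the error (14). The bounds on $\bar b$ in Appendices E and F therefore grow by a factor of at most $2+K\nu$. Lemma 3 and (33) give the stated constant.

The existence proof is unchanged, because $\|\hat\Lambda^{-1}\|_2\le1/\delta$ and because switches and forced restarts occur only at resets. The remaining arguments of Appendices E and F apply as written. $\blacksquare$

### H. Proof of Theorem 4

The plant depends on $(\Theta,d)$ only through $\Delta$. So two scenarios with the same $\Phi$ and $\Delta$ produce the same $\hat\Theta$.

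1) Choose $\eta>0$ with $C\gamma\eta\int_1^\infty f\le1/2$. Let $\Phi=1$ on $[0,1)$ and $\Phi=\eta f$ afterwards. Compare two scenarios:

- $d=0$, and $\Theta$ jumps from 0 to 1 at $t=1$.
- $\Theta\equiv0$, with $d=0$ before $t=1$ and $d=\Phi$ afterwards.

They have the same $\Delta$. Applied to the second, (23) gives $\hat\Theta=0$ on $[0,1]$ and $|\hat\Theta|\le1/2$ always. In the first scenario, therefore, $e(1)=0$ and $\dot e\ge-e+\eta f/2$ for $t\ge1$. As $f$ is nonincreasing,
$$e(t)\ge\tfrac12\eta f(t)\big(1-\exp(1-t)\big).$$

2) For $\eta\in[0,1]$, let $\Phi^\eta=[1\ \ 0]^{\rm T}$ on $[0,1)$ and $\Phi^\eta=[1\ \ \eta]^{\rm T}$ afterwards. Then
$$G_0(2)=\operatorname{diag}(1,\eta)\,\bar G_\eta\operatorname{diag}(1,\eta),$$
where $\bar G_\eta$ is obtained by filtering $\Phi^1$ with the damping $l_0+\gamma\|\Phi^\eta\|$.

Since $\Phi^1$ is FE over $[0,2]$, the argument of Appendix C gives $\bar G_\eta\succ0$. By continuity in $\eta$, $\bar G_\eta\succeq c_0I$ on $[0,1]$ for some $c_0>0$. Hence $\lambda_{\min}(G_0(2))\ge c_0\eta^2$.

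Take $\eta$ with $c_0\eta^2>\alpha$. For $\Theta\equiv[0\ \ 1]^{\rm T}$ the estimate converges to $\Theta$, so its path length is at least 1. The same $\Delta$ arises if $\Theta$ jumps from $0$ to $[\eta\ \ 0]^{\rm T}$ at $t=1$. In that scenario, (23) bounds the path length by $C\eta$. Thus $C\ge1/\eta$.

For $\alpha>0$, take $\eta=\sqrt{2\alpha/c_0}$. For $\alpha=0$, let $\eta\to0$. $\blacksquare$
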